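# Nested Conditional Differencing: Polynomial-Time Sufficient Dimension Reduction for Monotone Regressions on Fixed-Depth Hierarchies of Well-Conditioned Normal Predictors

Claude

*Autonomous unpublished manuscript*

**Summary.** Predictors often form groups that are nested in larger groups and correlated with one another. Groupwise least squares can reduce the lowest level of such a hierarchy, but the linearity condition behind it generally fails at higher levels. We introduce *nested Conditional Differencing* (nCD), which reduces every group of a known hierarchy to one composite predictor. We consider a bounded response, normal predictors with unknown covariance, and groups that act through unknown weights and unknown monotone Lipschitz links. For fixed depth and bounded condition number, we prove that nCD finds $\varepsilon$-sufficient reductions and estimates the mean function to accuracy $\varepsilon$. Its sample size and running time are polynomial in the number of predictors, the Lipschitz constant and $1/\varepsilon$. No coverage or signal strength condition is needed. The degree of the polynomial is large and grows with the condition number $\kappa$. We show that such growth is unavoidable for statistical query procedures: at depth three, the worst-case degree is at least of order $\kappa^{1/3}$.

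**Key words:** Computational complexity; Hierarchical groups; Monotone links; Structured data; Sufficient dimension reduction.

## 1. Introduction

*Sufficient Dimension Reduction* (SDR) replaces a predictor $X\in\mathbb R^p$ by a few composite predictors that retain its information on a response $Y$, or on the mean function $f(x)=\mathrm E(Y|X=x)$. Under the linearity condition, *Ordinary Least Squares* (OLS) finds a relevant direction without estimating the link (Li and Duan, 1989). Partial SDR accounts for subpopulations (Chiaromonte et al., 2002), and groupwise SDR for a known partition of the predictors (Li et al., 2010; Guo et al., 2015).

Liu et al. (2017) combined the two in *structured OLS*. Their method is cheap, leaves the link unspecified and allows the groups to be correlated. They left open its extension to nested groups, such as genomic features within genes within pathways.

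This extension meets three obstacles. First, the inputs to the second level are nonlinear functions of correlated variables, so linearity can fail even for normal $X$. Second, the regression of $Y$ on one group is confounded by the other groups, which have not yet been reduced. Third, a link with flat pieces can hide errors made in its subgroups, and errors that are harmless separately need not be harmless together.

Earlier work on nested regressions does not overcome these obstacles. Horowitz and Mammen (2007) and Schmidt-Hieber (2020) obtain convergence rates for minimizers of nonconvex criteria, without polynomial-time algorithms. Efficient algorithms for tree-structured Boolean functions use independent inputs (Schapire, 1994), responses at chosen inputs (Hancock et al., 1994), or local correlation and conditional independence assumptions (Malach and Shalev-Shwartz, 2019). Goel and Klivans (2019) allow any distribution on the unit ball, with one hidden layer of known sigmoids. Chen et al. (2021) treat deep rectified linear networks on normal inputs, at a cost exponential in the network size. Recent studies consider particular hierarchical targets with independent normal inputs (Tabanelli et al., 2026; Bruna, 2026), or use intermediate labels (Daniely, 2026) or observed gradients (Pasco and Nouy, 2026).

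We prove that nested reduction takes polynomial time when the hierarchy is known and of fixed depth, the response is bounded, the links are monotone and Lipschitz, and $X$ is normal with bounded condition number (Theorem 3). The number and sizes of the groups are unrestricted, and the correlations need not respect the hierarchy. We know of no earlier guarantee of this kind for correlated groups. We also prove that, for statistical query procedures, the degree of the polynomial must grow with the condition number (Theorem 4).

Our procedure borrows the perceptron argument for monotone Lipschitz links from Kalai and Sastry (2009), conditional resampling from Candès et al. (2018), and the use of differences between sorted neighbors from Chatterjee (2021). Its analysis uses reverse hypercontractivity (Borell, 1982). The new ingredients are an update that removes confounding without modeling the effect of the other groups, and a theorem showing that separately sufficient summaries are jointly sufficient.

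Section 2 presents the method and its guarantee, and Section 3 the lower bound. Section 4 allows a few dominant factors in the covariance. Section 5 discusses limitations, and Section 6 contains all proofs.

## 2. Nested Conditional Differencing

### 2.1. *Sufficient Dimension Reduction for Nested Groups*

We work within one subpopulation; several can be treated separately. A *hierarchy* is obtained by splitting $\{1,\dots,p\}$, $p\ge2$, into two or more *children*, and splitting these in turn until only singletons remain. Singletons have height 0. Any other group has height one more than its highest child. The *depth* $L$ is the height of the full set, which we call the root. We write $X_A$ for the predictors in group $A$ and $X_{-A}$ for the rest.

**Definition 1.** *The mean function follows a* nested index model *if $f=z_{\rm root}$, where $z_{\{j\}}=\phi_j(x_j)$ and, for every other group $A$,*
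$$z_A=\phi_A(u_A),\qquad u_A=\sum_{B\text{ child of }A}\beta_Bz_B .$$

The hierarchy is known, and so are the bounds $\kappa,\Lambda\ge1$ in the following conditions. Everything else is unknown.

**C.1 (normality)** $X\sim N_p(\mu,\Sigma)$, with $\mathrm{Var}(X_j)\le1$ for all $j$.

**C.2 (dependence)** $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)\le\kappa$.

**C.3 (links)** $Y\in[0,1]$, and $f$ follows a nested index model with $\sum_B|\beta_B|\le1$ in each group. All $\phi_j$ and $\phi_A$ are $\Lambda$-Lipschitz maps from $\mathbb R$ to $[0,1]$, and each $\phi_A$ is monotone.

Other bounded weights and ranges can be absorbed into $\Lambda$ by rescaling. Logistic and rectified linear links are allowed, and the $\phi_j$ need not be monotone. Weights may be zero or arbitrarily small, so there is no counterpart of the coverage condition of Liu et al. (2017).

For each group we can write $f(x)=G_A(z_A,x_{-A})$. For a nonsingleton group let $H_A(t,x_{-A})=G_A(\phi_A(t),x_{-A})$. This function is $\Lambda^L$-Lipschitz and monotone in $t$, in a direction that does not depend on $x_{-A}$. Changing the sign of $u_A$ if necessary, we take it to be nondecreasing. Throughout, we set
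$$q=\lceil2\kappa\rceil,\qquad K_*=100\,p\,\Lambda^{L+1}.$$

**Definition 2.** *A* summary *of $A$ is a statistic $T_A(X_A)$ with finitely many values. It is* $\eta$-sufficient *if some function $\zeta_A$ with values in $[0,1]$ satisfies*
$$\mathrm E\,|f(X)-G_A(\zeta_A(T_A),X_{-A})|\le\eta .$$

Since conditional expectation is a contraction in $L^1$, an $\eta$-sufficient summary satisfies
$$\mathrm E\,|f(X)-\mathrm E(Y|T_A,X_{-A})|\le2\eta. \tag{1}$$

Definition 2 replaces one group while keeping all others exact. To move up the hierarchy, we must replace all children of a group at once and preserve additivity. The next theorem does this, and it plays the role that intersection properties play in groupwise SDR. A *truncation* is the nearest-point map onto a closed interval.

**Theorem 1.** *Assume C.1–C.3, and let $K\ge K_*$ be an integer. If each child $B$ of $A$ has a $K^{-40000q^4}$-sufficient summary, then there is a truncation $\chi$ such that*
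$$\mathrm E\,\Big|f(X)-H_A\Big(\chi\Big(\sum_B\beta_B\zeta_B(T_B)\Big),X_{-A}\Big)\Big|\le\frac1K .$$

The exponent does not depend on the number of children. This is what permits groups of unbounded size.

### 2.2. *Proposed Methodology*

Let $V=V(X_A)\in\{0,1\}^d$ collect the indicators of all values of the children's summaries. It has at most $p$ nonzero entries. By Theorem 1, $f$ is nearly a nondecreasing function of one index $b_*^TV$, with $b_*\in[-1,1]^d$. However, this function also depends on $X_{-A}$ in an unknown way.

To assess a candidate $b$, hold $X_{-A}$ fixed and consider $N$ conditionally independent copies of $X_A$, sorted by $b^TV$. If $b$ is good, neighbors in this list have similar mean responses. If neighbors have very different mean responses, monotonicity shows that the difference between their vectors $V$ points toward a better $b$.

Only one member of the list has an observed response. Exchangeability nevertheless gives an unbiased estimate of a weighted sum of these differences. The *inner level* of nCD updates $b$ with this estimate and then slices $b^TV$. The *outer level* repeats the operation up the hierarchy.

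### 2.3. *Numerical Implementation of nCD*

All observations are i.i.d., and each is used in one step only.

**Inner level**, for a group $A$ and an integer $K$: Set $h=K^{-9}$, $N=K^{33q}$, $J=N^2K^{10}$ and $b_1=0$. For $i=1,\dots,dJ^2$:

- Take a new observation $(X,Y)$, and simulate $N-1$ independent copies of $X_A$ from its conditional distribution given $X_{-A}$.
- Sort the $N$ vectors $V$ by $b_i^TV$, breaking ties at random, to obtain $V_{(1)},\dots,V_{(N)}$.
- Put $v_0=v_N=0$ and, for $1\le k<N$,
$$\Delta_k=b_i^T(V_{(k+1)}-V_{(k)})+h/N,\qquad v_k=(V_{(k+1)}-V_{(k)})/\Delta_k .$$
- If the observed vector has rank $k$, set $g_i=NY(v_{k-1}-v_k)$. Let $b_{i+1}$ be the projection of $b_i+g_i/J^2$ onto $[-1,1]^d$.

Choose $\hat b$ uniformly among $b_1,\dots,b_{dJ^2}$, and return $T_A=\lfloor\hat b^TV/h\rfloor$.

**Outer level**, for an accuracy $\varepsilon\in(0,1)$:

- Set $K_L=\lceil K_*/\varepsilon\rceil$ and $K_{\ell-1}=K_\ell^{(20q)^5}$ for $\ell=L,\dots,1$.
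- Compute $\hat\mu$ and $\hat\Sigma$ from a pilot sample, whose size is given in Section 6.4. Simulate all copies from the conditionals of $N_p(\hat\mu,\hat\Sigma)$.
- Let $T_{\{j\}}$ be $\lfloor K_0^2(X_j-\hat\mu_j)\rfloor$, truncated to $[-K_0^3,K_0^3]$.
- For $\ell=1,\dots,L$, run the inner level with $K=K_\ell$ on each group of height $\ell$.
- Using $K_L^{14}$ further observations, let $\hat f$ be the average response in each slice of $T_{\rm root}$, or $1/2$ in an empty slice.

### 2.4. *Accuracy and Cost*

We first give the guarantee for the inner level.

**Theorem 2.** *Assume C.1–C.3, and let $K\ge K_*$ be an integer. Suppose that some $b_*\in[-1,1]^d$ and truncation $\chi$ satisfy*
$$\mathrm E\,|f(X)-H_A(\chi(b_*^TV),X_{-A})|\le K^{-72q}. \tag{2}$$
*If the copies come from the true conditional distribution, then $T_A$ has at most $K^{10}$ values and is $K^{-1}$-sufficient with probability at least $1-9K^{-2}$.*

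The accuracy required in (2) does not depend on $d$. Thus the children can be sliced more finely without making (2) harder to meet. Alternating Theorems 1 and 2 gives our main result.

**Theorem 3.** *Assume C.1–C.3. For an absolute constant $C$, nCD uses at most*
$$(p\Lambda/\varepsilon)^{(2\kappa)^{CL}}$$
*observations, random draws and arithmetic operations. With probability at least $1-\varepsilon$, its output satisfies*
$$\mathrm E\,|f(X)-\hat f(X)|\le\varepsilon,\qquad \mathrm E\,|f(X)-\mathrm E(Y|T_A,X_{-A})|\le\varepsilon\quad\text{for every group }A,$$
*where the expectations refer to a new observation.*

If groups $A_1,\dots,A_g$ of the hierarchy partition the predictors, then $\hat f$ is a function of $T_{A_1},\dots,T_{A_g}$. On the same event we therefore have
$$\mathrm E\,|f(X)-\mathrm E(Y|T_{A_1},\dots,T_{A_g})|\le2\varepsilon .$$
One run thus yields a groupwise reduction at every resolution of the hierarchy.

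## 3. The Cost of Dependence

For OLS, poor conditioning inflates the variance by a factor. In Theorem 3 it affects the exponent. We show that this is intrinsic for procedures based on averages.

A *statistical query procedure* (Kearns, 1998) adaptively chooses $Q$ functions $\psi(x,y)\in[0,1]$. For each one it receives $\mathrm E\psi(X,Y)$, up to an arbitrary error of at most $\tau$. A sample average needs on the order of $\tau^{-2}$ observations to guarantee this accuracy, so we measure cost by $Q/\tau^2$. When $\mu$ and $\Sigma$ are known, nCD fits this framework after each $g_i$ and each slice average is replaced by a sufficiently accurate population value.

**Theorem 4.** *Fix an integer $r\ge3$, and let $p$ be a sufficiently large multiple of $4r$. There are a hierarchy of depth three and a predictor distribution satisfying C.1 and C.2 with $\kappa=30000r^3$ for which the following holds. Suppose a statistical query procedure, which may know both, has expected $L^1$ error at most $1/p$ for every regression satisfying C.3 with $\Lambda=4p$. Then*
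$$Q/\tau^2\ge p^{\,r-1}.$$

At depth three and for large $\kappa$, the best worst-case exponent for these procedures therefore lies between two positive powers of $\kappa$. No single polynomial bound holds for all condition numbers.

## 4. Application to Predictors with Dominant Factors

The simulations of Liu et al. (2017) use a compound symmetric covariance, whose condition number grows with $p$. Only one eigenvalue is responsible for this growth. A fixed number of such eigenvalues can be handled by creating artificial subpopulations.

**Corollary 1.** *Assume C.1 and C.3. Suppose the eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ of $\Sigma$ satisfy $\lambda_{k+1}/\lambda_p\le\kappa$ and $\lambda_1/\lambda_p\le\Theta$, for known $k\ge1$, $\kappa$ and $\Theta$. Then a randomized predictor of $f(X)$ with expected absolute error at most $\varepsilon$ can be computed with*
$$(p\Lambda\Theta/\varepsilon)^{k(2\kappa)^{CL}}$$
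*observations and operations, where $C$ is an absolute constant.*

Compound symmetry with a fixed correlation in $(0,1)$ has $k=\kappa=1$ and $\Theta=O(p)$.

## 5. Discussion

For monotone Lipschitz hierarchies of fixed depth and well-conditioned normal predictors, groupwise SDR extends to all levels in polynomial time. The links stay unspecified, and the groups may be correlated. Theorem 4 identifies strong dependence as a computational barrier even when the hierarchy and the predictor distribution are known.

These results concern tractability. The tuning constants in Section 2.3 were chosen for the proofs and are far too large for practice, and we make no claim about performance at realistic sample sizes. The upper and lower exponents do not match. We also do not know whether the exponent must grow with the depth when $\kappa$ is fixed.

Normality enters the analysis of nCD only through Lemmas S1 and S3 below and the ability to estimate and simulate conditional distributions. Other families with these properties are natural next cases. Discontinuous links would need a new argument, because Lemma S3 fails for them.

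## 6. Supplementary Materials

### 6.1. *Three Lemmas*

Write $X=S+e$, where $e\sim N_p(0,\lambda_{\min}I)$ is independent of the normal vector $S$. Given $S$, the predictors are independent.

**Lemma S1 (overlap).** *Let $(U,U')$ be either two disjoint subvectors of $X$ or the pair $(X,S)$. For events $E$ and $F$ determined by $U$ and $U'$, respectively,*
$$P(E\cap F)\ge\{P(E)P(F)\}^q .$$
*Consequently, if $P(E)\ge\alpha>0$, then $P(E|U')\ge(\alpha\delta)^q$ outside an event of probability at most $\delta$.*

*Proof.* We use the following form of Borell's inequality (Chen et al., 2015, Theorem 1). Suppose $(U,U')$ is jointly normal and its covariance dominates $q^{-1}\mathrm{diag}\{\mathrm{Var}(U),\mathrm{Var}(U')\}$. Then, for nonnegative $a$ and $a'$,
$$\mathrm E\{a(U)a'(U')\}\ge\{\mathrm Ea(U)^{1/q}\}^q\{\mathrm Ea'(U')^{1/q}\}^q.$$
For disjoint subvectors the covariance condition follows from C.2. For $(X,S)$ it holds because all canonical correlations are at most $(1-1/\kappa)^{1/2}\le1-1/q$. Taking indicators proves the first claim.

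For the second, let $F=\{P(E|U')<(\alpha\delta)^q\}$. Then $\{\alpha P(F)\}^q\le P(E\cap F)\le(\alpha\delta)^q$. ∎

**Lemma S2 (decoupling).** *Let $U,U'$ be disjoint subvectors of $X$, and let $y(U),\tilde y(U)\in[-1,1]$. Let $H(t,U')\in[0,1]$ be $k$-Lipschitz in $t$, for an integer $k\ge100$. Consider the two expectations of*
$$D=|H(y,U')-H(\tilde y,U')|$$
*under the joint law of $(U,U')$ and under the product of its marginals. If either is at most $k^{-16q}$, then both are at most $1/k$.*

*Proof.* Suppose $\mathrm ED>1/k$ under one of the laws. Then $P\{D>1/(2k)\}>1/(2k)$ under that law. Partition $[-1,1]^2$ into $1024k^4$ squares of side $1/(16k^2)$. For some square, the event $E$ that $(y,\tilde y)$ lies in it satisfies $P\{E,\ D>1/(2k)\}\ge k^{-7}$.

Let $D_0(U')$ be the value of $D$ at the center of that square. On $E$ we have $|D-D_0|\le1/(16k)$. Hence $E$ and $F=\{D_0>7/(16k)\}$ each have probability at least $k^{-7}$, and $D>3/(8k)$ on $E\cap F$. By Lemma S1, $P(E\cap F)\ge k^{-14q}$ under both laws. Both expectations therefore exceed $k^{-16q}$. ∎

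**Lemma S3 (no gaps).** *Let $s$ be a sum of some of the terms of $u_A$, and let $K\ge K_*$ and $0<h\le1$. If $P(s\le t+h)\ge\delta$ and $P(s>t)\ge\delta$, then*
$$P(t<s\le t+h)\ge\delta h^2/K^2 .$$

*Proof.* We may assume this probability is below $\delta/2$. Let $\omega$ be $(s-t)/h$ truncated to $[0,1]$. It takes each of the values 0 and 1 with probability at least $\delta/2$, so $\mathrm{Var}(\omega)\ge\delta/4$.

Write $X=\mu+\Sigma^{1/2}Z$ with $Z$ standard normal. Each $X_j$ is 1-Lipschitz in $Z$, so $s$ is $\Lambda^L$-Lipschitz in $Z$. The Gaussian Poincaré inequality gives
$$\mathrm{Var}(\omega)\le\mathrm E\|\nabla\omega\|^2\le\Lambda^{2L}h^{-2}P(t<s\le t+h).\qquad∎$$

### 6.2. *Proof of Theorem 1*

Put
$$y_B=\beta_Bz_B,\quad \tilde y_B=\beta_B\zeta_B(T_B),\quad u=\sum_By_B,\quad \tilde u=\sum_B\tilde y_B,\quad s_B=u-y_B.$$
Let $m(t)=\mathrm EH_A(t,X_{-A})$. The measure $\nu=dm$ has mass at most 1 and density at most $K$. Set
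$$\alpha=K^{-17q},\qquad h=\alpha^3,\qquad\delta=\alpha^{3q+2}.$$
We use $q\ge2$ and $p\le K\le1/\alpha$ repeatedly.

*Step 1: decoupling.* Apply Lemma S2 to $(X_A,X_{-A})$ with $k=\alpha^{-144q^2}$. This is permitted because $k^{-16q}=K^{-39168q^4}$. Since $H_A$ is nondecreasing, it gives
$$\mathrm E|m(y_B+s_B)-m(\tilde y_B+s_B)|\le\alpha^{144q^2}.$$
Apply it again to $(X_B,X_{A\setminus B})$ with $k=\alpha^{-9q}$. When $s_B$ is replaced by an independent copy, the last expectation is then at most $\alpha^{9q}\le\delta\alpha^{10}$. If $F_B$ is the distribution function of $s_B$, this says that
$$\int\mathrm E|F_B(\tau-y_B)-F_B(\tau-\tilde y_B)|\,d\nu(\tau)\le\delta\alpha^{10}. \tag{3}$$

Choose quantiles $l_B\le r_B$ with
$$P(s_B<l_B)\le\delta\le P(s_B\le l_B),\qquad P(s_B>r_B)\le\delta\le P(s_B\ge r_B).$$
The event $\mathcal E=\{l_B\le s_B\le r_B\text{ for all }B\}$ fails with probability at most $2p\delta\le\alpha/2$. Let $l\le r$ be the corresponding quantiles of $u$ at level $\alpha$, and let $\chi$ be the truncation to $[l,r]$. In the next two steps, fix $\tau\in[l,r]$ and put $c_B=\tau-l_B$.

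*Step 2: each term is accurate up to a cap.* Define
$$\mathcal B_B(\tau)=\{y_B>\tau-r_B,\ \ \tilde y_B<\min(y_B-h,\,c_B)\}.$$
On this event let $t=\max(\tau-y_B,\,l_B-h)$. Then $t<r_B$ and $t+h\ge l_B$, and $(t,t+h]$ is contained in $(\tau-y_B,\tau-\tilde y_B]$. By Lemma S3, the difference in (3) is at least $\delta h^2/K^2\ge\delta\alpha^8$. Hence
$$\sum_B\int P\{\mathcal B_B(\tau)\}\,d\nu(\tau)\le p\alpha^2\le\alpha. \tag{4}$$

Let $\bar y_B=\min(y_B,c_B)$ and $\bar s_B=\sum_{B'\ne B}\bar y_{B'}$. Suppose that $\mathcal E$ holds, no $\mathcal B_B(\tau)$ occurs, and $\tilde u+ph<\tau<u$. Then $y_B>\tau-r_B$ for every $B$, so $\tilde y_B\ge\bar y_B-h$. It follows that $\sum_B\bar y_B<\tau<u$. Some $B$ therefore has $\bar y_B=c_B$, and for this $B$ we have $\bar s_B<l_B$. We have shown that
$$P(\tilde u+ph<\tau<u)\le\frac\alpha2+\sum_BP\{\mathcal B_B(\tau)\}+P(\bar s_B<l_B\text{ for some }B). \tag{5}$$

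*Step 3: capping creates little lower tail.* Let $\mathcal N=\{y_B\le c_B\text{ for all }B\}$. It contains $\mathcal E\cap\{u\le\tau\}$, so $P(\mathcal N)\ge\alpha/2$. By Lemma S1, $P(\mathcal N|S)\ge(\alpha^2/2)^q\ge\alpha^{3q}$ outside an event of probability $\alpha$.

Given $S$, the $y_B$ are independent, and they remain so after conditioning on the product event $\mathcal N$. The law of $y_B$ given $S$ and $y_B\le c_B$ is stochastically smaller than the law of $\bar y_B$ given $S$. Therefore
$$P(\bar s_B<l_B|S)\le P(s_B<l_B|S,\mathcal N)\le\frac{P(s_B<l_B|S)}{P(\mathcal N|S)}.$$
The last term of (5) is thus at most $\alpha+p\delta\alpha^{-3q}\le2\alpha$.

*Step 4: integration.* An interval of length $ph$ has $\nu$-measure at most $Kph\le\alpha$. Combining this with (4), (5) and Step 3 gives
$$\mathrm E\{m(\chi(u))-m(\chi(\tilde u))\}_+=\int_l^rP(\tilde u<\tau<u)\,d\nu(\tau)\le5\alpha .$$
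Reflecting all variables and $\nu$ gives the same bound for the negative part. Since $P\{u\ne\chi(u)\}\le2\alpha$,
$$\mathrm E|m(u)-m(\chi(\tilde u))|\le12\alpha\le K^{-16q}.$$
Lemma S2, applied to $(X_A,X_{-A})$ with $k=K$, completes the proof. ∎

### 6.3. *Proof of Theorem 2*

The count of values follows from $|\hat b^TV|\le p$.

Let $\tilde f=H_A(\chi(b_*^TV),X_{-A})$. For a fixed $b$, form the sorted list of Section 2.3. Let $f_{(k)}$ and $\tilde f_{(k)}$ be the values of $f$ and $\tilde f$ at its $k$th member, and define
$$D_k=\tilde f_{(k+1)}-\tilde f_{(k)},\qquad \mathcal R=\sum_{k<N}D_k^2/\Delta_k,\qquad R(b)=\mathrm E\mathcal R .$$
We show that the updates control the roughness $R(\hat b)$, and that this implies sufficiency.

*Step 1: the expected update.* Given $X_{-A}$, the observed $X_A$ and its copies are i.i.d. The update $g$ at $b$ therefore has mean
$$\mathrm Eg=\mathrm E\sum_{k\le N}f_{(k)}(v_{k-1}-v_k).$$
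We have $|(b_*-b)^Tv_k|\le4pN/h\le NK^{10}$. By (2), replacing $f$ with $\tilde f$ changes $(b_*-b)^T\mathrm Eg$ by at most $2N^2K^{10-72q}\le1$. Summation by parts then gives
$$(b_*-b)^T\mathrm Eg\ge\mathrm E\sum_{k<N}D_k(b_*-b)^Tv_k-1 .$$

Given $X_{-A}$, $\tilde f$ is a nondecreasing $K$-Lipschitz function of $b_*^TV$. Hence $D_kb_*^Tv_k\ge D_k^2/(K\Delta_k)$. Also $0\le b^Tv_k\le1$, so
$$D_kb^Tv_k\le|D_k|\le\frac{D_k^2}{2K\Delta_k}+\frac{K\Delta_k}2 .$$
Since $\sum_k\Delta_k\le2p+h\le K$, we obtain
$$(b_*-b)^T\mathrm Eg\ge\frac{R(b)}{2K}-\frac{K^2}2-1. \tag{6}$$

*Step 2: averaging over updates.* We use the projected gradient argument of Zinkevich (2003). Because $\|g_i\|\le2\sqrt{2p}\,N^2/h\le J$,
$$\|b_{i+1}-b_*\|^2\le\|b_i-b_*\|^2-2J^{-2}(b_*-b_i)^Tg_i+J^{-2}.$$
Sum over the $dJ^2$ steps and use $\|b_*\|^2\le d$. The average of $(b_*-b_i)^Tg_i$ is then at most 1. Each step uses a new observation, so (6) yields
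$$\mathrm ER(\hat b)\le K^3+4K\le2K^3. \tag{7}$$

*Step 3: from roughness to sufficiency.* Fix $\hat b$. Let $a(t)$ be a median of $b_*^TV$ given $T_A=t$, and put $\zeta_A(t)=\phi_A(\chi(a(t)))$. Call a slice *light* if its probability is below $2K^{-13}$. Light slices have total probability at most $2K^{-3}$. Every other slice has two halves,
$$\{T_A=t,\ b_*^TV\le a(t)\}\quad\text{and}\quad\{T_A=t,\ b_*^TV\ge a(t)\},$$
each of probability at least $K^{-13}$.

Take a new $X$ and $N-1$ conditional copies of $X_A$. By Lemma S1, a given half has conditional probability at least $K^{-26q}$ given $X_{-A}$, except with probability $K^{-13}$. The copies thus miss it with probability at most
$$K^{-13}+K^{26q}/(N-1)\le2K^{-13}.$$
They meet all halves of all slices that are not light, except with probability $4K^{-3}$.

Between two members of the list in the same slice, the $\Delta_k$ sum to at most $2h$. By the Cauchy–Schwarz inequality, their values of $\tilde f$ differ by at most $\sqrt{2h\mathcal R}$. If both halves of the slice containing $X$ are met, monotonicity places $G_A(\zeta_A(T_A),X_{-A})$ between the values of $\tilde f$ at two members of that slice. Consequently,
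$$\mathrm E|f-G_A(\zeta_A(T_A),X_{-A})|\le K^{-72q}+6K^{-3}+\sqrt{2hR(\hat b)} .$$
By (7), the right side has mean at most $9K^{-3}$. Markov's inequality completes the proof. ∎

### 6.4. *Proof of Theorem 3*

First suppose that the copies come from the true conditional distributions and that $\max_j|\hat\mu_j-\mu_j|\le1$. Then $P(|X_j-\hat\mu_j|\ge K_0)\le2K_0^{-2}$. Since $f$ is $\Lambda^{L+1}$-Lipschitz in $x_j$, each singleton summary is $K_0^{-1}$-sufficient.

Let $A$ have height $\ell$, and suppose the summaries of its children are $K_{\ell-1}^{-1}$-sufficient. Because $(20q)^5\ge72q\cdot40000q^4$, Theorem 1 applies with $K=K_\ell^{72q}$. It gives (2), with $b_*$ listing the values $\beta_B\zeta_B(t)$. Theorem 2, applied conditionally on the earlier steps, makes $T_A$ a $K_\ell^{-1}$-sufficient summary. By induction, all summaries are $K_L^{-1}$-sufficient, except with probability $9pK_L^{-2}$. The second inequality of the theorem now follows from (1).

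In the last step, consider a slice of probability $\pi$ that receives $n'$ of the $n=K_L^{14}$ observations. Its estimate has mean squared error at most $\mathrm E\{1/(2n'+2)\}\le1/(2n\pi)$. Summing over at most $K_L^{10}$ slices, the expected $L^1$ distance from $\hat f$ to $\mathrm E(Y|T_{\rm root})$ is at most $K_L^{-2}$. This distance is at most $K_L^{-1}$, except with probability $K_L^{-1}$. With (1), we get $\mathrm E|f-\hat f|\le3/K_L\le\varepsilon$. The failure probabilities so far total less than $\varepsilon/2$.

It remains to account for the pilot sample, of size $n_0$. Let $\rho$ be the total variation distance between $N_p(\hat\mu,\hat\Sigma)$ and $N_p(\mu,\Sigma)$. To bound it, affine invariance lets us take $\mu=0$ and $\Sigma=I$. Pinsker's inequality gives $\rho^2\le\|\hat\mu\|^2+\|\hat\Sigma-I\|_F^2$ whenever $\|\hat\Sigma-I\|_F\le1/2$. The right side has mean $O(p^2/n_0)$, so $\mathrm E\rho=O(p/\sqrt{n_0})$.

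Averaged over the true law of $X_{-A}$, the distance between the true and fitted conditional laws is at most $2\rho$. If $M$ copies are simulated in all, the actual and ideal runs can therefore be coupled to agree except with probability $2M\,\mathrm E\rho$. Also, $P(\max_j|\hat\mu_j-\mu_j|>1)\le p/n_0$. Taking $n_0$ to be a large constant times $(pM/\varepsilon)^2$ makes these two probabilities total less than $\varepsilon/2$.

Finally, $d\le pK_0^{10}$, so all counts are at most $K_0^{O(q)}$. The cost bound follows from $K_0=K_L^{(20q)^{5L}}$ and $K_L\le(p\Lambda/\varepsilon)^{L+8}$. ∎

### 6.5. *Proof of Theorem 4*

We hide a planted parity problem (see Feldman et al., 2018) in the tails of nearly duplicated predictors. A gate suppresses inputs near thresholds, an idea also used by Daniely and Vardi (2021). The last step is the usual second moment argument (Blum et al., 1994).

*Step 1: the predictors.* Let $p=4rM$, and put
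$$t=\sqrt{2\log M},\qquad\theta=\frac1{50r},\qquad\sigma^2=\frac{\theta^2}{r+2}.$$
Take $M$ large enough that $\theta t\ge1$. With independent standard normal variables $\xi_{ij}$ and $e_{ijl}$, define
$$X_{ijl}=\xi_{ij}+\sigma e_{ijl},\qquad i\le r,\quad j\le M,\quad l\le4 .$$
The condition number is $1+4/\sigma^2\le30000r^3$. Dividing by $\sqrt{1+\sigma^2}$ gives C.1; we omit this factor from the notation.

Except with probability $8rM^{-r-1}$, all $|\sigma e_{ijl}|\le\theta t$. In that case $X$ lies in the set $\mathcal G$ on which, for each $(i,j)$, the four copies differ by at most $2\theta t$.

*Step 2: the regressions.* Write $[x]$ for the truncation of $x$ to $[0,1]$, and put $t_k=(1+k\theta)t$. For an array $w\in\{0,1\}^{r\times M}$, define
$$U_i=\sum_j[X_{ij3}-t_7],\qquad U_i'=\sum_j[X_{ij4}-t_1],\qquad N_l=\sum_{i,j}w_{ij}[X_{ijl}-t_4]\quad(l=1,2).$$
The function $\varphi(x)=x+\mathrm{dist}(x,2\mathbb Z)$ is nondecreasing and 2-Lipschitz. Set
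$$\Gamma=\Big[\sum_i([U_i]+[2-U_i'])-2r+1\Big],\qquad\Pi=[\varphi(N_1)-N_2],\qquad f_w=[\Gamma+\Pi-1].$$
Given $X$, let $Y$ be Bernoulli with mean $f_w(X)$.

Each predictor is used once. The groups of height one are those of $U_i,U_i',N_1,N_2$, and the groups of height two are those of $\Gamma$ and $\Pi$. This hierarchy has depth three and does not depend on $w$. To obtain C.3 with $\Lambda=4p$, divide each sum by its number of terms and let the groups of $N_1,N_2$ output $[\varphi(N_1)/(2p)]$ and $[N_2/(2p)]$. The links undo these scalings.

*Step 3: the gate isolates a parity.* Let $j_i$ maximize $X_{ij3}$ over $j$. The vector $(j_1,\dots,j_r)$ is uniform on $\{1,\dots,M\}^r$.

Suppose $X\in\mathcal G$ and $\Gamma>0$. Then $U_i>0$ and $U_i'<2$ for each $i$. All four copies at $(i,j_i)$ exceed $t_5\ge t_4+1$, so this position contributes 1 to $U_i'$. Every other $j$ must have $X_{ij4}<t_1+1\le t_2$, so all its copies are below $t_4$. Thus $N_1=N_2=\sum_iw_{ij_i}$. Since $f_w=0$ when $\Gamma=0$,
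$$f_w=\Gamma\cdot1\Big\{\sum_iw_{ij_i}\text{ is odd}\Big\}\qquad\text{on }\mathcal G. \tag{8}$$

Next suppose that, for each $i$, one $\xi_{ij}$ exceeds $t_9$ and the others are at most $t$. By normal tail estimates, this has probability
$$M^{r\{1-(1+9\theta)^2\}-o(1)}\ge M^{-0.4-o(1)}.$$
If also all $|\sigma e_{ijl}|\le\theta t$, then $\Gamma=1$. Hence $\mathrm E(\Gamma;\mathcal G)\ge M^{-1/2}$ for large $M$.

*Step 4: queries reveal little.* Draw $w$ uniformly. By (8), every fixed function has average $L^1$ distance at least $M^{-1/2}/2$ from $f_w$. For $x,x'\in\mathcal G$ with different vectors $(j_1,\dots,j_r)$, the values $f_w(x)$ and $f_w(x')$ are independent. For independent $X,X'$ and large $M$, it follows that
$$\mathrm E\,|\mathrm{Cov}_w\{f_w(X),f_w(X')\}|\le M^{-r}+16rM^{-r-1}\le2M^{-r}.$$
The true answer to a query $\psi$ is
$$\mathrm E\psi(X,0)+\mathrm E\big(\{\psi(X,1)-\psi(X,0)\}f_w(X)\big).$$
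Its variance over $w$ is therefore at most $2M^{-r}$.

Answer each query by its mean over $w$ whenever that is within $\tau$ of the truth, and truthfully otherwise. Fix the procedure's internal randomness, and truncate its output to $[0,1]$. The run in which all answers are means has fixed queries and a fixed output. By Chebyshev's inequality, the actual run departs from it with probability at most $2QM^{-r}/\tau^2$. Therefore
$$\frac1p\ge\frac12M^{-1/2}-\frac{2QM^{-r}}{\tau^2}.$$
For large $M$, this gives $Q/\tau^2\ge M^{r-1/2}/8\ge p^{r-1}$. ∎

### 6.6. *Proof of Corollary 1*

A pilot sample of size $O(p^2/\varepsilon)$ gives $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$, except with probability $\varepsilon$. Condition on such a sample. Let $D$ be the matrix of the $k$ leading unit eigenvectors of $\hat\Sigma$, divided by $\hat\lambda_p^{1/2}$. To each observation attach $Z=D^TX+\xi$, with an independent $\xi\sim N_k(0,I)$.

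Given $Z$, the mean function is still $f$, and $X$ is normal with variances at most 1 and precision matrix $\Omega=\Sigma^{-1}+DD^T$. This matrix is within a factor 2 of $\hat\Sigma^{-1}+DD^T$, whose eigenvalues lie in $[1/\hat\lambda_{k+1},2/\hat\lambda_p]$. The condition number of $\Omega$ is therefore at most $32\kappa$.

Shifting $Z$ by $a$ shifts the conditional mean of $X$ by $\Omega^{-1}Da$. Since $D^T\Omega^{-1}D\preceq I$, the conditional law changes by at most $\|a\|$ in total variation.

Let $n_*$ be the sample size in Theorem 3 for condition number $32\kappa$. Partition $\mathbb R^k$ into cubes of diameter $\varepsilon/n_*$, and treat each cube as a subpopulation. Within a cube, the law of $n_*$ observations is within $\varepsilon$ in total variation of one satisfying C.1–C.3. Running nCD there gives expected error $O(\varepsilon)$.

Each coordinate of $Z$ has variance at most $2\Theta+1$. Hence some $M=(k\Theta n_*/\varepsilon)^{O(k)}$ cubes carry probability at least $1-\varepsilon$. Take $n\ge Mn_*/\varepsilon$ observations. By exchangeability, a new point falls in a cube holding fewer than $n_*$ of them with probability at most $\varepsilon+Mn_*/(n+1)\le2\varepsilon$. Predict $1/2$ in that case, and use the cube's estimate otherwise. The expected error is $O(\varepsilon)$, and rescaling $\varepsilon$ completes the proof. ∎

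## References

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *Proceedings of STOC*, 253–262.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift* **180**, 225–234.

Bruna, J. (2026). The multiscale single-index model: A stylized model for hierarchical feature learning. arXiv:2607.03347.

Candès, E., Fan, Y., Janson, L., and Lv, J. (2018). Panning for gold: "Model-X" knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society, Series B* **80**, 551–577.

Chatterjee, S. (2021). A new coefficient of correlation. *Journal of the American Statistical Association* **116**, 2009–2022.

Chen, S., Klivans, A. R., and Meka, R. (2021). Learning deep ReLU networks is fixed-parameter tractable. *Proceedings of FOCS*.

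Chen, W.-K., Dafnis, N., and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics* **280**, 643–689.

Chiaromonte, F., Cook, R. D., and Li, B. (2002). Sufficient dimension reduction in regressions with categorical predictors. *The Annals of Statistics* **30**, 475–497.

Daniely, A. (2026). Deep networks learn deep hierarchical models. arXiv:2601.00455.

Daniely, A. and Vardi, G. (2021). From local pseudorandom generators to hardness of learning. *Proceedings of COLT*.

Feldman, V., Perkins, W., and Vempala, S. (2018). On the complexity of random satisfiability problems with planted solutions. *SIAM Journal on Computing* **47**, 1294–1338.

Goel, S. and Klivans, A. R. (2019). Learning neural networks with two nonlinear layers in polynomial time. *Proceedings of COLT*.

Guo, Z., Li, L., Lu, W., and Li, B. (2015). Groupwise dimension reduction via envelope method. *Journal of the American Statistical Association* **110**, 1515–1527.

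Hancock, T. R., Golea, M., and Marchand, M. (1994). Learning nonoverlapping perceptron networks from examples and membership queries. *Machine Learning* **16**, 161–183.

Horowitz, J. L. and Mammen, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *The Annals of Statistics* **35**, 2589–2619.

Kalai, A. T. and Sastry, R. (2009). The Isotron algorithm: High-dimensional isotonic regression. *Proceedings of COLT*.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM* **45**, 983–1006.

Li, K. C. and Duan, N. (1989). Regression analysis under link violation. *The Annals of Statistics* **17**, 1009–1052.

Li, L., Li, B., and Zhu, L.-X. (2010). Groupwise dimension reduction. *Journal of the American Statistical Association* **105**, 1188–1201.

Liu, Y., Chiaromonte, F., and Li, B. (2017). Structured ordinary least squares: A sufficient dimension reduction approach for regressions with partitioned predictors and heterogeneous units. *Biometrics* **73**, 529–539.

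Malach, E. and Shalev-Shwartz, S. (2019). Learning Boolean circuits with neural networks. arXiv:1910.11923.

Pasco, A. and Nouy, A. (2026). Gradient-based collective and structured nonlinear dimension reduction with quadratic surrogates. arXiv:2602.01143.

Schapire, R. E. (1994). Learning probabilistic read-once formulas on product distributions. *Machine Learning* **14**, 47–81.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *The Annals of Statistics* **48**, 1875–1897.

Tabanelli, H., Dandi, Y., Pesce, L., and Krzakala, F. (2026). Deep learning of compositional targets with hierarchical spectral methods. arXiv:2602.10867.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *Proceedings of ICML*, 928–936.
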